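# Interval clustering beyond the Monge property: Application to entropy-constrained quantization and mixture learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the complete likelihood of a mixture from a one-parameter exponential family can be maximized exactly in $O(n\log^4 n)$ expected time on $n$ weighted observations. The maximum is taken jointly over the labels, the component parameters, the mixture weights and the number of components, with any linear penalty on that number. The same algorithm designs optimal Lagrangian entropy-constrained scalar quantizers, improving the previous bound of $O(n^2)$. With at most $k$ components, the time is $O(nk\log^4 n)$. We also prove that prescribing $k$, or using Laplacian components, makes the problem as hard as the decision version of $(\min,+)$-convolution.

**Key words:** Interval clustering, Bregman divergences, entropy-constrained quantization, exponential families, matrix searching, $(\min,+)$-convolution.

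## 1 Introduction

Many clustering problems become tractable on the line because their optimal clusters are *intervals*. Dynamic programming (DP) then finds the best $k$ clusters of $n$ elements from $O(n^2k)$ interval costs [2, 12]. For $k$-means, $k$-medians and Bregman $k$-means, these costs satisfy the *Monge inequality*, which allows much faster algorithms. On sorted data, $k$-means takes $O(nk)$ time [15], and $O(n)$ time if a price per cluster replaces the prescribed $k$ [8]. Chi and Lian [4] recently obtained $O(n\log n)$ for every prescribed $k$.

Nielsen and Nock [12] applied interval clustering to maximize the *complete likelihood* of a mixture. They considered one-parameter exponential families, and also location families such as the Laplacian one. Their DP is exact for fixed mixture weights, and they alternate it with an update of the weights, as in [3, 11]. This alternation can stop far from the optimum. Given $k$ very close observations and uniform initial weights, it assigns each observation its own component and never moves again, although a single component is better by almost $\log k$ per observation. We therefore ask: *How much harder is the problem when the weights are optimized too?*

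Optimizing the weights adds the term $-W\log W$ to the cost of a cluster of weight $W$. For the squared error, this is the Lagrangian objective of *entropy-constrained scalar quantization* [5, 9]. Muresan and Effros [10] minimize it by a shortest path computation in $O(n^2)$ time. To our knowledge, no subquadratic exact algorithm has been given. The difficulty is that the entropy term satisfies the Monge inequality in the reverse direction, so the total cost satisfies it in neither.

We first give search procedures for a class of non-Monge matrices, which we call *valley matrices* (Section 2). Second, we show that entropy-penalized Bregman costs decompose into such matrices under one condition on the generator. This yields the bounds $O(n\log^4n)$ and $O(nk\log^4n)$ in place of $O(n^2)$ and $O(n^2k)$ (Section 3). Third, we show that one-parameter exponential families meet this condition, and we give two reductions that mark the limits of the method (Section 4). Each numbered statement follows the argument that proves it.

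## 2 Searching without monotonicity: Valley matrices

A function $f$ on a finite ordered set is a *valley* if $f(b)<\max\{f(a),f(c)\}$ whenever $a<b<c$. Equivalently, $f$ strictly decreases to a minimum, attained at one point or at two adjacent points, and then strictly increases. Either monotone part may be empty. By the definition, a pointwise maximum of valleys is a valley.

A matrix $M$ is a *valley matrix* if $M(r',\cdot)-M(r,\cdot)$ is a valley for all rows $r<r'$. This property survives passing to a submatrix and adding constants to rows or columns. In this section, $M$ has $p$ rows and $q$ columns, $N=p+q$, and an entry is evaluated in constant time.

### 2.1 Computing the column minima

Two rows cross at most twice, as in the lower envelopes studied through Davenport–Schinzel sequences of order two [13]. We insert the rows in order and maintain the pointwise minimum $\underline M$ of those inserted. It is stored as a linked list of *runs*, indexed by a balanced search tree. A run is an interval of columns together with a row attaining the minimum there.

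When row $r$ arrives, the function
$$\Delta=M(r,\cdot)-\underline M=\max_{r'<r}\big(M(r,\cdot)-M(r',\cdot)\big)$$
is a valley. The new row thus wins on an interval $\{\Delta<0\}$. To locate it, we use three predicates, each true on a prefix of the columns:

1. "$z$ is the first column or $\Delta(z)<\Delta(z-1)$". Its last true column $z^*$ minimizes $\Delta$. If $\Delta(z^*)\ge0$, nothing changes.
2. "$z\le z^*$ and $\Delta(z)\ge0$". It gives the left end of the interval.
3. "$z\le z^*$ or $\Delta(z)<0$". It gives the right end.

Given the run containing $z$, a predicate takes constant time. Its last true column is therefore found by one descent of the tree and a binary search inside one run. The update creates $O(1)$ runs, and each run is deleted at most once.

**Lemma 1.** *The column minima of a valley matrix can be found in $O(N\log N)$ time.*

### 2.2 Partial matrices and row minima

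Suppose now that each column $z$ comes with an interval $A(z)$ of rows. Call $(r,z)$ *admissible* if $r\in A(z)$. We say that $M$ is a *partial valley matrix* if every submatrix consisting of admissible entries is a valley matrix. Minima are taken over admissible entries.

Build a balanced binary tree on the rows, and identify each node with its interval of rows. As in a segment tree, $A(z)$ is a disjoint union of *canonical nodes*, at most two per depth. Apply Lemma 1 to each node and the columns for which it is canonical. This gives all column minima in $O(N\log^2N)$ time.

The transpose of a valley matrix need not be one, so row minima require another argument. We use random sampling in the manner of Clarkson and Shor [6]. By a sweep over the intervals $A(z)$, discard the rows with no admissible entry, and initialize $\tau_r$ to some admissible entry of each remaining row $r$. Permute the columns at random and process them in batches of sizes $1,2,4,\dots$ For each batch, we list all *conflicts*: the admissible $(r,z)$ with $z$ in the batch and $M(r,z)<\tau_r$. We then lower each $\tau_r$ to its smallest conflicting entry, if any. At the end, $\tau_r$ is the minimum of row $r$.

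A batch preceded by $b$ columns has at most $b+1$ columns. Fix a row and count its inadmissible entries as $+\infty$. A given position of the batch is strictly better than all $b$ earlier ones with probability at most $1/(b+1)$. Hence the number $\kappa$ of conflicts in a batch has expectation at most $p$.

To list the conflicts, traverse the tree from the root. A node receives the batch columns for which it is canonical, and those passed down by its parent. All these columns are admissible for all its rows. The node sorts them and applies Lemma 1 to the entries $M(r,z)-\tau_r$. It passes the columns with a negative minimum to both children, or reports them if it is a leaf.

A column is passed down exactly when it has a conflict in the node. So all conflicts are reported, and the lists at one depth have total length at most $2q+2\kappa$. A batch thus costs $O((N+\kappa)\log^2N)$, and there are $O(\log N)$ batches.

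**Lemma 2.** *In a partial valley matrix, the column minima can be found in $O(N\log^2N)$ time, and the row minima in $O(N\log^3N)$ expected time. The output is always correct.*

## 3 Entropy-penalized Bregman clustering in near-linear time

Let $F$ be a $C^4$ function with $F''>0$ on an open interval $\mathbb X$. Set
$$B_F(x:\mu)=F(x)-F(\mu)-(x-\mu)F'(\mu),\qquad V=1/F''.$$
The data are $x_1<\dots<x_n$ in $\mathbb X$, with weights $w_i>0$ of sum $\bar W$. A cluster $\mathcal C$ of weight $W$ and weighted mean $\mu$ has cost
$$e_1(\mathcal C)=\sum_{x_l\in\mathcal C}w_lB_F(x_l:\mu)-W\log W=\sum_{x_l\in\mathcal C}w_lF(x_l)-WF(\mu)-W\log W. \tag{1}$$
The *penalized problem* minimizes $\sum_{\mathcal C}(e_1(\mathcal C)+\lambda)$ over all partitions, for a given $\lambda\ge0$. The *budgeted problem* minimizes $\sum_{\mathcal C}e_1(\mathcal C)$ over partitions into at most $k$ clusters.

We recall why intervals suffice [9, 10, 12]. Up to an additive constant, the cost of a partition with labels $l_i$ is the minimum of
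$$\sum_iw_i\big(B_F(x_i:\mu_{l_i})-\log\alpha_{l_i}\big) \tag{2}$$
over centers $\mu_l$ and probability vectors $\alpha$. Fix the minimizing parameters and reassign each element to its cheapest label, breaking ties by index. The costs of two labels differ by a monotone function of $x$, so the new clusters are intervals. Neither the cost nor the number of clusters increases.

For $j\le i$, let $E(j,i)$ and $\mu_{j,i}$ be the cost and the mean of $\{x_j,\dots,x_i\}$. Cumulative sums give both in constant time [12]. The two problems reduce to the recurrence
$$f_i=\min_{j\le i}\{g_j+E(j,i)\},\qquad 1\le i\le n. \tag{3}$$
For the penalized problem, $g_j=f_{j-1}+\lambda$ with $f_0=0$. For the budgeted problem, we start from $f_i=E(1,i)$ and apply (3) $k-1$ times, with $g_1=0$ and $g_j$ equal to the previous pass's $f_{j-1}$.

### 3.1 Narrow and wide intervals

We make one assumption on the generator:
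$$V''>-2\quad\text{on }\mathbb X. \tag{4}$$
Equivalently, $Q(m)=V(m)+m^2$ has $Q''>0$. For $m\in\mathbb X$, define the quadratic polynomial
$$\pi_m(x)=x^2-Q(m)-Q'(m)(x-m)=(x-m)^2-V'(m)(x-m)-V(m).$$
Since $\pi_m(m)<0$, it has two roots $L(m)<m<R(m)$. We have $\partial_m\pi_m(x)=-Q''(m)(x-m)$, so implicit differentiation gives
$$L'=Q''\,\frac{m-L}{R-L}>0,\qquad R'=Q''\,\frac{R-m}{R-L}>0.$$

Let $u_i$ solve $L(u_i)=x_i$, with $u_i=+\infty$ if there is no solution. Let $v_i$ solve $R(v_i)=x_i$, with $v_i=-\infty$ if there is none. Both sequences are nondecreasing, and for $m\in\mathbb X$,
$$x_j\le L(m)\iff u_j\le m,\qquad\quad R(m)\le x_i\iff m\le v_i. \tag{5}$$
Call a pair $(j,i)$ with $j\le i$ *wide* if $u_j\le v_i$, and *narrow* otherwise.

We count arithmetic operations, comparisons, and evaluations of $\log$, $F$, $u_i$ and $v_i$ at unit cost. When $V$ is a polynomial of degree at most two, the thresholds are explicit:
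$$u_i,\ v_i=x_i\pm\sqrt{V(x_i)/(1+V''/2)},$$
with values outside $\mathbb X$ replaced by $\pm\infty$.

To study $E$, we let mass enter a cluster continuously. Put $t_i=w_1+\dots+w_i$, and $x(t)=x_i$ on $(t_{i-1},t_i]$. For $s<t$, let $\mu=\mu(s,t)$ be the mean of $x(\cdot)$ on $(s,t]$, and let
$$\gamma(s,t)=\int_s^tF(x(\tau))\,d\tau-(t-s)F(\mu)-(t-s)\log(t-s).$$
Then $\gamma$ is continuous and $E(j,i)=\gamma(t_{j-1},t_i)$. Away from the breakpoints,
$$\partial_t\mu=\frac{x(t)-\mu}{t-s}\ge0,\qquad \partial_s\mu=\frac{\mu-x(s)}{t-s}\ge 0.$$
Using $\partial_\mu B_F(y:\mu)=-(y-\mu)/V(\mu)$, we obtain
$$\partial_t\gamma=B_F(x(t):\mu)-\log(t-s)-1, \tag{6}$$
$$\partial_s\partial_t\gamma=\frac1{t-s}\left(1-\frac{(\mu-x(s))(x(t)-\mu)}{V(\mu)}\right). \tag{7}$$
The term $1$ in (7) comes from the entropy. Without it the sign would be constant, which is the Monge property.

### 3.2 Narrow intervals reverse the Monge inequality

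Let $j<j'\le i<i'$ with $(j,i')$ narrow. Choose $m\in\mathbb X$ with $v_{i'}<m<u_j$. By (5), $L(m)<x_j$ and $x_{i'}<R(m)$. Hence, for $t_{j-1}<s<t\le t_{i'}$,
$$(\mu-x(s))(x(t)-\mu)<(\mu-L(m))(R(m)-\mu)=Q(m)+Q'(m)(\mu-m)-\mu^2\le V(\mu).$$
The last step is the convexity of $Q$. So (7) is positive, and we integrate it over $[t_{j-1},t_{j'-1}]\times[t_i,t_{i'}]$.

**Lemma 3.** *If $j<j'\le i<i'$ and $(j,i')$ is narrow, then*
$$E(j,i')-E(j',i')<E(j,i)-E(j',i).$$

### 3.3 Wide intervals give valleys

Let $j<j'\le i_0<i_1$, and suppose that $\mu_{j',i_1}\le m$ and $R(m)\le x_{i_0}$. Set $s=t_{j-1}$ and $s'=t_{j'-1}$. For $t\in[t_{i_0},t_{i_1}]$, write $y=x(t)$, $\mu=\mu(s,t)$ and $\mu'=\mu(s',t)$. Then
$$\mu<\mu'\le m<R(m)\le y.$$
By (6), the derivative of $\gamma(s,t)-\gamma(s',t)$ is
$$h(t)=B_F(y:\mu)-\log(t-s)-B_F(y:\mu')+\log(t-s').$$
We claim that once $h$ is nonnegative, it is positive from then on.

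At a breakpoint, $y$ increases by some $\delta>0$, and $h$ jumps by $\delta\,(F'(\mu')-F'(\mu))>0$. Between breakpoints, $y$ is constant and
$$h'(t)=\frac{K(\mu')}{t-s'}-\frac{K(\mu)}{t-s},\qquad K(\nu)=1+\frac{(y-\nu)^2}{V(\nu)}.$$
At a zero of $h$, we have $e^{B_F(y:\mu)}/(t-s)=e^{B_F(y:\mu')}/(t-s')$. There $h'$ has the sign of $G(\mu')-G(\mu)$, where $G(\nu)=K(\nu)e^{-B_F(y:\nu)}$. Writing $d=y-\nu$, we compute
$$G'(\nu)=e^{-B_F(y:\nu)}\left(-\frac{2d}{V}-\frac{d^2V'}{V^2}+\frac dV+\frac{d^3}{V^2}\right)=e^{-B_F(y:\nu)}\,\frac{(y-\nu)\,\pi_\nu(y)}{V(\nu)^2}.$$
For $\nu<m$ we have $y\ge R(m)>R(\nu)>\nu$, so $G'(\nu)>0$. Thus $h'>0$ at every zero of $h$, with one-sided derivatives at the ends of the pieces. This proves the claim.

It follows that $\gamma(s,t)-\gamma(s',t)$ strictly decreases and then strictly increases, which is part (a) below. Part (b) is its image under $x\mapsto-x$, which preserves (4) and exchanges the roles of $L$ and $R$.

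**Lemma 4.** *Let $m\in\mathbb X$.*

*(a) If $j<j'\le i_0<i_1$, $\ \mu_{j',i_1}\le m$ and $R(m)\le x_{i_0}$, then $E(j,\cdot)-E(j',\cdot)$ is a valley on $\{i_0,\dots,i_1\}$.*

*(b) If $j_0<j_1\le i<i'$, $\ \mu_{j_0,i}\ge m$ and $x_{j_1}\le L(m)$, then $E(\cdot,i')-E(\cdot,i)$ is a valley on $\{j_0,\dots,j_1\}$.*

### 3.4 Solving the recurrence

For each $i$, the indices $j\le i$ split into a wide prefix and a narrow suffix. Decompose both into canonical nodes of a balanced binary tree on $\{1,\dots,n\}$. Each node $J$ receives a list of indices $i$ from the wide parts and another from the narrow parts. This partitions the pairs $j\le i$ into *blocks* $J\times I$, each entirely wide or entirely narrow, with
$$\max J\le\min I,\qquad \sum(|J|+|I|)=O(n\log n).$$
In each block, we compute $\min_{j\in J}\{g_j+E(j,i)\}$ for every $i\in I$.

*Narrow blocks.* Take the $j$'s in decreasing order as rows, and the $i$'s as columns. By Lemma 3 this is a valley matrix, and we apply Lemma 1.

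*Wide blocks.* Let $m=u_{\max J}$. By (5), $x_j\le L(m)$ for all $j\in J$ and $R(m)\le x_i$ for all $i\in I$. The mean $\mu_{j,i}$ is nondecreasing in both indices. Comparison with $m$ therefore cuts every row and column into two intervals, which binary search finds. We treat the two parts separately.

- For the pairs with $\mu_{j,i}\le m$, take the $j$'s in decreasing order as rows. By Lemma 4(a), they form a partial valley matrix. We need its column minima.
- For the pairs with $\mu_{j,i}>m$, take the $i$'s in increasing order as rows. By Lemma 4(b), they form a partial valley matrix. We need its row minima.

By Lemma 2, a block costs $O((|J|+|I|)\log^3n)$ expected time.

Process the blocks by increasing $\max J$. When we reach $\max J=j$, all blocks containing an index $i<j$ have been processed. Hence $f_1,\dots,f_{j-1}$ are final, and the required values $g_1,\dots,g_j$ are available even in the penalized problem. Stored minimizers give the clustering by backtracking.

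**Theorem 1.** *Under condition (4), the penalized problem can be solved exactly in $O(n\log^4n)$ expected time, and the budgeted problem in $O(nk\log^4n)$ expected time.*

For quantization, let the $w_i$ be source probabilities. Minimizing the distortion $B_{F_0}$ plus $\eta>0$ times the output entropy is the penalized problem with $F=F_0/\eta$ and $\lambda=0$. Condition (4) holds for every $\eta$ whenever $1/F_0''$ is convex. For the squared error, the generalized Kullback–Leibler divergence and the Itakura–Saito divergence, $1/F_0''$ is proportional to $1$, $x$ and $x^2$, respectively.

**Corollary 1.** *For each of these three distortions and any Lagrange multiplier, an optimal entropy-constrained scalar quantizer of an $n$-point source can be found in $O(n\log^4n)$ expected time.*

## 4 Mixture learning with free weights

### 4.1 Exponential families

Consider a regular one-parameter exponential family with sufficient statistic $X$, parameterized by $\mu=\mathbb E X$. Let $F$ be the Legendre conjugate of its log-normalizer. Then $-\log p(x;\mu)=B_F(x:\mu)$ up to a term independent of $\mu$ [1]. Let the $x_i$ be the observed values of $X$, with multiplicities $w_i$. Up to a constant, (2) is the negative complete log-likelihood.

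It remains to check (4). The cumulants $\kappa_r$ of $X$ satisfy $V=\kappa_2$ and $d\kappa_r/d\mu=\kappa_{r+1}/\kappa_2$. Therefore $V'=\kappa_3/\kappa_2$, and
$$V^2(V''+2)=\kappa_4+2\kappa_2^2-\frac{\kappa_3^2}{\kappa_2}=\mathbb E\big[\pi_\mu(X)^2\big].$$
This is positive unless $X$ takes only two values, in which case $n\le2$. Here $\pi_\mu$ is the second orthogonal polynomial of the law of $X$, so $L(\mu)$ and $R(\mu)$ are its two Gauss quadrature nodes. Their monotonicity is then an instance of Markov's theorem [14, §6.12].

An atom on the boundary of $\mathbb X$, such as a Poisson count of zero, can only be $x_1$ or $x_n$. We handle it by evaluating the $O(n)$ entries with $j=1$ or $i=n$ directly.

**Theorem 2.** *For every regular one-parameter exponential family, the complete log-likelihood minus $\lambda\ge 0$ times the number of components can be globally maximized in $O(n\log^4n)$ expected time. The best mixture with at most $k$ components can be found in $O(nk\log^4n)$ expected time.*

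This includes model selection with the AIC and BIC penalties. The thresholds $u_i,v_i$ are explicit for the Poisson, binomial and Rayleigh families, and for Gaussians with known mean or known variance.

### 4.2 Prescribing $k$: A reduction from convolution

For Monge costs, prescribing $k$ costs only a logarithmic factor [4]. We now give evidence that this fails once the weights are free. We use the following problem.

> **Conv.** Given integers $a_i,b_i,c_i\in[-U,U]$ for $0\le i\le N$, decide whether $c_{i+j}-a_i-b_j<0$ for some $i,j$ with $i+j\le N$.

Cygan et al. [7, Theorem 7] show that a $T(N)$-time algorithm for Conv gives an $O(T(\sqrt N)N\log N)$-time algorithm for $(\min,+)$-convolution, up to factors polylogarithmic in $U$. They conjectured that the latter problem has no $O(N^{2-\delta})$-time algorithm with $\delta>0$. Our reductions are unconditional.

**The instance.** Take unit-variance Gaussians, so $B_F(x:\mu)=(x-\mu)^2/2$. Let $\rho_0=\sqrt{2\log2}>1$, and let $P$ be a large integer constant. Set
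$$D=P-\rho_0,\qquad H=\big\lceil e^{(D-1/2)^2/2}\big\rceil.$$
In the cost estimates, the $O(\cdot)$ constants do not depend on $D$. The data consist of:

- *triples* of light points $2tP+\{-1,0,1\}$, of weight $1$ each, for $0\le t\le T$;
- *pairs* of heavy points $(2t-1)P\pm\rho_t$, of weight $H$ each, for $1\le t\le T$, where $|\rho_t-\rho_0|\le1/D$.

A string $z\in\{0,1\}^T$ defines a *standard* clustering. If $z_t=0$, pair $t$ is one cluster. If $z_t=1$, each of its two points forms a cluster with the nearest light point. What remains of each triple is one cluster. There are $2T+1+\sum z_t$ clusters in all. A triple that loses $0$, $1$ or $2$ points has remaining cost
$$\psi_0=1-3\log3,\qquad\psi_1=\tfrac14-2\log2,\qquad\psi_2=0.$$

**Only standard clusterings matter.** Fix $\lambda\in[1,2]$ and let $\Phi=\sum_{\mathcal C}(e_1(\mathcal C)+\lambda)$. We show that, for large $D$, every nonstandard interval clustering can be improved by at least $1$.

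Suppose first that a cluster contains $r$ heavy points from at least two pairs. It has at most $6r$ points and weight at most $2rH$. At least $r/4$ of the gaps between its consecutive heavy points exceed $D$. Its two extreme heavy points therefore contribute at least $Hr^2D^2/64$ to the distortion. Breaking it into singletons removes the distortion and adds at most $2rH\log(6r)+12r$ to the other terms. This gains at least $1$.

Otherwise, each cluster with heavy points has a *core*, which is one heavy point or one pair, and at most six light points. If the core has mean $\nu$, then (1) gives
$$e_1(\mathcal C)=e_1(\text{core})+\sum_{x\text{ light}}\Big(\tfrac12(x-\nu)^2-\log H\Big)+O(1).$$
For a one-point core, the points of the adjacent triple contribute $-D/2$, $D/2$ and $3D/2$, in order of distance and up to $O(1)$. For a two-point core, each contributes at least $(\rho_0-\frac12)D-O(1)$. Clusters without heavy points cost $O(1)$.

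Read $z$ from the cores. If a triple is attached to its neighbors in a nonstandard way, resetting that triple gains at least $D/2-O(1)$. If the attachments are standard but the remainder of a triple is divided, merging it gains at least $\min\{-\psi_1,\psi_1-\psi_0\}>1$. This covers all cases.

**Neighboring bits prefer to agree.** With $z_0=z_{T+1}=0$, a standard clustering has the energy of an Ising chain:
$$\Phi(z)=\text{const}+\sum_{t=1}^Th(\rho_t)z_t+\beta\,\#\{0\le t\le T:z_t\ne z_{t+1}\},$$
where
$$\beta=\psi_1-\frac{\psi_0+\psi_2}2=\frac12\log\frac{27}{16}-\frac14\in(0.01,\,0.02),$$
$$h(\rho)=\frac H{H+1}(P-1-\rho)^2-2(H+1)\log(H+1)-H\rho^2+2H\log(2H)+\lambda-\psi_0.$$
The inequality $\beta>0$ is a violation of the Monge property inside a triple. Since $h(\rho)=H(\rho_0^2-\rho^2)+O(D)$, we can give each $h(\rho_t)$ any value in $[-1,1]$ by solving a quadratic equation.

**Encoding the sequences.** Let $T=3N+4$ and $\varepsilon=1/(12NU\bar W)$. Give positions $1,\ N+2,\ 2N+3,\ 3N+4$ the values $h=-1,1,-1,1$. These four *pins* prefer the bits $1,0,1,0$, and they delimit three stretches of $N$ positions. Number each stretch starting from its pin that prefers $1$. In the three stretches, let $h$ be $\varepsilon$ times the successive differences of $(-a_i)_i$, $(-b_j)_j$ and $(c_{N-l})_l$, respectively. The absolute values of these coefficients sum to at most $\sigma=1/(2\bar W)<\beta$.

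Call a standard clustering *regular* if it obeys the pins and changes value exactly once between consecutive pins. It is determined by the numbers $i,j,l\in\{0,\dots,N\}$ of ones in the stretches. With $k=2T+N+3$, it has $k+(i+j+l-N)$ clusters, and
$$\Phi=\Phi_0+\varepsilon\,(c_{N-l}-a_i-b_j) \tag{8}$$
for a known constant $\Phi_0$.

Correcting a disobeyed pin gains at least $1-2\beta$. A nonregular string that obeys the pins is worse than any regular one by at least $2\beta-\sigma>\sigma$. Thus every regular clustering is within $\sigma$ of $\min\Phi$, and every other interval clustering exceeds $\min\Phi+\sigma$.

The unpenalized cost of a clustering with $k'$ clusters is $\Phi-\lambda k'$. Since $\lambda>\sigma$, the budgeted optimum is regular and has exactly $k$ clusters. Then $N-l=i+j$, and (8) reveals $\min(c_{i+j}-a_i-b_j)$.

The same instance handles the *corrected* AIC proposed for model selection in [12]. Applied to the complete likelihood, it adds to the cost the increasing penalty
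$$\varphi(k')=k'+\frac{k'(k'+1)}{\bar W-k'-1}.$$
Its second differences are at least $2/\bar W$. Choose $\lambda=(\varphi(k+1)-\varphi(k-1))/2$, which lies in $[1,2]$ because $H$ is large. For $k'\ne k$, convexity gives
$$\varphi(k')-\lambda k'\ge\varphi(k)-\lambda k+1/\bar W.$$
As $1/\bar W>\sigma$, the optimum is again regular with $k$ clusters.

Finally, round the $\rho_t$ to $O(\log(NU))$ bits, so that every standard cost changes by less than $\varepsilon/4$. This preserves the conclusions above.

**Theorem 3.** *Conv reduces in near-linear time to maximizing the complete likelihood of a mixture of at most $k$ unit-variance Gaussians, with $n,k=\Theta(N)$ and multiplicities bounded by an absolute constant. It also reduces to selecting such a mixture by the corrected AIC.*

In particular, an $O(nk^{1-\delta})$ or $O(n^{1-\delta}k)$ algorithm would solve $(\min,+)$-convolution in strongly subquadratic time.

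### 4.3 Laplacian mixtures: Contiguity is not enough

For unit-scale Laplacian components, the cluster cost is
$$e_1(\mathcal C)=\min_\mu\sum_{x_l\in\mathcal C}w_l|x_l-\mu|-W\log W.$$
Since $|x-\mu|-|x-\mu'|$ is monotone in $x$, intervals still suffice. We show that three components can already encode Conv.

Set $c_r=2U$ for $N<r\le2N$. Let $\varepsilon=1/(8U)$ and $H=CUN^3$, with $C$ a large integer constant. Place four *anchors* at $-4,-\frac12,\frac12,4$, with weights $2H,H,H,2H$. Add three groups of light points:

- $N$ points $-2+\xi_s$, of weight $2$;
- $2N$ points $y_r$, of weight $1$;
- $N$ points $2+\zeta_t$, of weight $2$.

Here $4H\xi_s$, $2Hy_r$ and $4H\zeta_t$ are the successive differences of the sequences
$$3s^2-4Ns-\varepsilon a_s,\qquad r^2-\varepsilon c_r,\qquad 3t^2+2Nt-\varepsilon b_t.$$
These sequences are strictly convex, so each group is increasing. All offsets are $O(N/H)$.

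Up to a constant and an error $O(N\log H)$, an interval clustering costs $H$ times the cost of the partition it induces on the anchors, taken with weights $2,1,1,2$. Up to symmetry, the anchor intervals have these costs:

| Interval | Cost |
|---|---|
| $\{-4\}$ | $-2\log2<0$ |
| $\{-\frac12,\frac12\}$ | $1-2\log2<0$ |
| $\{-\frac12\}$ | $0$ |
| $\{-4,-\frac12\}$ | $\frac72-3\log3>0$ |
| $\{-4,-\frac12,\frac12\}$ | $8-4\log4>0$ |
| all four | $17-6\log6>0$ |

An optimum therefore groups the anchors as $\{-4\},\{\pm\frac12\},\{4\}$. It has no further cluster, even when their number is free. Indeed, merging an anchor-free cluster of weight $w\le2N$ into an adjacent anchored one changes the cost by at most $w(3+\log(2N)-\log H)<0$.

Suppose the left cluster takes $s$ points of the left group, and the middle cluster takes $t$ points of the right group. The outer medians are $\pm4$. The lower half of the middle cluster, by weight, contains exactly $s+t$ of the points $y_r$. Its distortion is the weighted sum of its upper half minus that of its lower half. So the total distortion is
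$$\text{const}+4\sum_{i\le s}\xi_i+4\sum_{i\le t}\zeta_i-2\sum_{r\le s+t}y_r.$$
The cluster weights are $2H+2s$, $\ 2H+2(2N+t-s)$ and $2H+2(N-t)$, and their sum is constant. Expanding $-W\log W$ at $2H$ gives the entropy term
$$\text{const}-\frac{3s^2-4Ns+3t^2+2Nt-(s+t)^2}{H}+O(N^3/H^2).$$
The polynomial terms cancel in the sum, leaving
$$\text{const}+\frac\varepsilon H\,(c_{s+t}-a_s-b_t)+O(N^3/H^2).$$
For large $C$, the error is below $\varepsilon/(4H)$, and the optimum decides Conv.

**Theorem 4.** *Conv reduces in near-linear time to maximizing the complete likelihood of a Laplacian location mixture on $4N+4$ points with integer weights $O(UN^3)$. This holds both for $k=3$ and for an unrestricted number of components.*

## 5 Conclusion

We showed that the mixture weights can be optimized exactly within interval clustering in near-linear time, for every regular one-parameter exponential family and any linear penalty on the number of components. The same method improves Lagrangian entropy-constrained scalar quantizer design from $O(n^2)$ to $O(n\log^4n)$ expected time. It rests on the two Gauss quadrature nodes of the family, which split the non-Monge cost matrix into valley matrices.

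We then showed that a prescribed $k$, the corrected AIC, and Laplacian components each allow the problem to encode Conv. The Laplacian reduction uses large weights, so the case of unit weights remains open. We also leave open whether the algorithm can be made deterministic with fewer logarithmic factors.

## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.* 6, 2005.

[2] R. Bellman. A note on cluster analysis and dynamic programming. *Math. Biosci.* 18, 1973.

[3] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Comput. Statist. Data Anal.* 14, 1992.

[4] S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.

[5] P. A. Chou, T. Lookabaugh and R. M. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.* 37, 1989.

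[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[7] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to $(\min,+)$-convolution. *ACM Trans. Algorithms* 15, 2019. Theorem numbering as in arXiv:1702.07669.

[8] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider and M. Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[9] A. György and T. Linder. On the structure of optimal entropy-constrained scalar quantizers. *IEEE Trans. Inform. Theory* 48, 2002.

[10] D. Muresan and M. Effros. Quantization as histogram segmentation: Optimal scalar quantizer design in network systems. *IEEE Trans. Inform. Theory* 54, 2008. Preliminary version in *Data Compression Conference*, 2002.

[11] F. Nielsen. $k$-MLE: A fast algorithm for learning statistical mixture models. arXiv:1203.5181, 2012.

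[12] F. Nielsen and R. Nock. Optimal interval clustering: Application to Bregman clustering and statistical mixture learning. *IEEE Signal Process. Lett.* 21(10), 2014. arXiv:1403.2485.

[13] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[14] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[15] X. Wu. Optimal quantization by matrix searching. *J. Algorithms* 12, 1991.
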